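\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\T{{\mathbb T}}
\def\A{{\mathcal A}}
\def\PP{{\mathcal P}}
\def\ve{{\varepsilon}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[Two periodicity constraints]{Infinite-horizon least squares under two periodicity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discounted least squares decomposition of a function on the half-line into a trend and two seasonal components with incommensurable periods. We find an explicit obstruction to the existence of a solution for Sobolev data. It is the only obstruction exactly when the ratio of the periods is badly approximable. We then show that, for every discount rate and every irrational ratio, the canonical correlations between the two seasons fill a Cantor set of measure zero. The spectrum is simple and, apart from the constants, purely singular continuous. The proof also shows that the Aubry dual of any Sturmian Hamiltonian has simple, purely singular continuous spectrum at every phase.
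\end{abstract}

\maketitle
\noindent
{MSC 2020:} 49N20, 47B36, 47A10, 62H20.\\
{Key words:} infinite-horizon problem, averaging operator, seasonality, Sturmian operator, singular continuous spectrum.

\section{Introduction}

This paper deals with the way in which a discount rate couples two different periods.

Blot, Bouadi and Nazaret \cite{BBN} study discounted variational problems over $T$-periodic functions by means of the averaging operator
\[
\A_Tx(t)=(1-e^{-rT})\sum_{k=0}^{+\infty}e^{-rkT}x(t+kT),\qquad r>0 .
\]
They show that the periodic extension of $\A_Tx|_{[0,T)}$ is the orthogonal projection $\Pi_Tx$ of $x$ on the space $\PP_T$ of $T$-periodic functions in $L^2(\R_+,e^{-rt}dt)$. They deduce that every $x$ has a best approximation by a seasonal component plus a linear trend.

Many series carry two seasons, for instance a solar one and a lunar one. This leads to the problem
\begin{equation}\label{Pb}
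\left.
\begin{array}{rl}
{\rm Minimize}& E(f,g,c):=\displaystyle\int_0^{+\infty}e^{-rt}|x(t)-f(t)-g(t)-ct|^2\,dt\\[2mm]
{\rm when}& f\in\PP_S,\quad g\in\PP_T,\quad c\in\C .
\end{array}
\right\}
\end{equation}
Does it have a solution, and what are the angles between $\PP_S$ and $\PP_T$? For $S<T$, the squared cosines of these angles, or squared canonical correlations, form the spectrum of the self-adjoint operator
\begin{equation}\label{K}
K:=\Pi_S\Pi_T|_{\PP_S}.
\end{equation}
This operator also propagates the error when the two seasons are fitted alternately.

Suppose that $T/S$ is irrational. For the undiscounted time average, the two spaces are orthogonal modulo constants. We shall see that any positive discount rate changes the picture completely. Problem \eqref{Pb} then has no solution for data as simple as $t^2$ or $e^{-t}$. The spectrum of $K$ is a Cantor set of Lebesgue measure zero, it is simple, and the only eigenfunctions are the constants. The reason is that $K^{-1}$ is unitarily equivalent to a second order difference operator with Sturmian coefficients, of the kind used to model one-dimensional quasicrystals.
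\medskip

Alternate fitting and canonical correlations are classical tools for additive models \cite{BF,BHT,MLN}. The usual assumptions make the product of the projections compact, whereas $K$ is invertible. For several seasons with integer periods in discrete time, see \cite{CM} and its references. Sturmian operators on $\ell^2(\Z)$ are well understood: their spectrum is a Cantor set of measure zero \cite{BIST,BP}, and Sturmian Hamiltonians have no eigenvalue \cite{DKL}. We use the first of these facts. The second does not apply here, because our operator acts on $L^2$ of the circle. It is the Aubry dual, at phase zero, of an operator on $\ell^2(\Z)$, and duality preserves the spectrum but neither its type nor its multiplicity. The duality theorems of \cite{Ch,GJLS} concern almost every phase, so they say nothing about a given one. For the critical almost Mathieu operator, phase zero is among the countably many phases left out in \cite{AJM} and settled in \cite{Ji}. For Sturmian duals we treat all phases and all irrational frequencies. We know of no earlier result of this kind, and of no earlier study of \eqref{Pb} or \eqref{K}.
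\medskip

The paper is arranged as follows. Section 2 fixes the notation and collects the facts that we quote. Section 3 settles the existence question (Theorems \ref{thL2} and \ref{thSob}). In Section 4 we prove that Sturmian cocycles have no measurable Bloch wave unless their Fricke invariant vanishes (Theorem \ref{thBloch}), and we find the spectral type and multiplicity of the dual operators (Theorem \ref{thJ}). Section 5 contains the reduction of $K$ to such an operator and the main result (Theorem \ref{thMain}).

\section{Notation and Preliminaries}

We fix $r>0$ and $0<S<T$, and we set
\[
\beta:=e^{-rS},\qquad \gamma:=e^{-rT},\qquad d\mu_r:=e^{-rt}dt .
\]
The space $H:=L^2(\R_+,\mu_r;\C)$ has norm $\|\cdot\|$, and $W^{1,2}$ is the space of all $x\in H$ with $x'\in H$, identified with their continuous representatives. Complex values are only a convenience: for real data, the real part of a solution of \eqref{Pb} is a solution. We identify $\T:=\R/\Z$ with $[0,1)$, and $\|s\|_\T$ is the distance from $s$ to $\Z$.

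The shift $\tau_Tx:=x(\cdot+T)$ has norm at most $\gamma^{-1/2}$ on $H$ and on $W^{1,2}$. Hence
\[
\A_T=(1-\gamma)(I-\gamma\tau_T)^{-1}
\]
is an automorphism of $H$, of $W^{1,2}$ and of $\PP_S$. By \cite[Section 3]{BBN}, $\Pi_Tx$ is the $T$-periodic function equal to $\A_Tx$ on $[0,T)$. We shall also use the values of $\A_Tx$ beyond $T$, through the operator $D_T:=I-\A_T$. The same notation and facts apply to $S$, with $\beta$ in place of $\gamma$.

\begin{proposition}\label{prDist}
Let $x\in H$ and $F:=\A_Tx$. Then
\begin{equation}\label{DF}
D_Tx=\frac{\gamma}{1-\gamma}(F-\tau_TF),
\end{equation}
\begin{equation}\label{dist}
\|\Pi_Tx\|^2=\frac1{1-\gamma}\int_0^T|F|^2d\mu_r,\qquad
\|x-\Pi_Tx\|^2=\frac1\gamma\|D_Tx\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $(1-\gamma)x=F-\gamma\tau_TF$, which gives \eqref{DF}. The first equality in \eqref{dist} follows by summing over the periods. Next, integrate the identity
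\[
|F-\gamma\tau_TF|^2=\gamma|F-\tau_TF|^2+(1-\gamma)\left(|F|^2-\gamma|\tau_TF|^2\right).
\]
Since $\|F\|^2-\gamma\|\tau_TF\|^2=\int_0^T|F|^2d\mu_r$, we obtain $\|x\|^2=\gamma^{-1}\|D_Tx\|^2+\|\Pi_Tx\|^2$.
\end{proof}

We turn to Sturmian sequences. For $\alpha\in[0,1)$, let
\[
X_0:=[0,1-\alpha),\qquad X_1:=[1-\alpha,1),\qquad \omega(s):=\lfloor s+\alpha\rfloor-\lfloor s\rfloor ,
\]
so that $\omega=i$ on $X_i$. The \emph{itinerary} of $s$ is the sequence $(\omega(s+k\alpha))_k$, and a \emph{factor} is a finite word which occurs in an itinerary.

Let $\alpha=[0;a_1,a_2,\dots]$ be irrational, with convergents $p_n/q_n$, and put $\delta_n:=|q_n\alpha-p_n|$. The sequence $(\delta_n)$ decreases, and
\begin{equation}\label{cf}
q_{n+1}\delta_n+q_n\delta_{n+1}=1,\qquad \|k\alpha\|_\T>\frac1{2q_n}\quad\mbox{for }0<k<q_n .
\end{equation}
There are exactly $l+1$ factors of length $l$. The words
\[
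w_0=0,\qquad w_1=0^{a_1-1}1,\qquad w_{n+1}=w_n^{a_{n+1}}w_{n-1}
\]
are factors, and $w_n$ has $q_n$ letters, of which $p_n$ are ones (see \cite[Chapter 2]{Lo}). The following consequence is standard.

\begin{lemma}\label{lemWord}
For $n\ge1$, every factor of length $q_n$ with $p_n$ ones is a cyclic permutation of $w_n$.
\end{lemma}

\begin{proof}
The word $w_{n+3}$ contains $w_{n+2}w_{n+1}$, hence $w_nw_n$. So the $q_n$ cyclic permutations of $w_n$ are factors. They are distinct because $p_n$ and $q_n$ are coprime. If the one remaining factor of length $q_n$ also had $p_n$ ones, the frequency $\alpha$ of the letter $1$ would be $p_n/q_n$.
\end{proof}

The closure $\Omega\subset\{0,1\}^\Z$ of the set of itineraries is an infinite minimal subshift. We quote two results about it.
\begin{itemize}
\item[(R1)] Consider a Jacobi matrix on $\ell^2(\Z)$ whose diagonal and off-diagonal entries are obtained by sampling, along an orbit in $\Omega$, two real continuous functions taking finitely many values. If the off-diagonal entries do not vanish and the diagonal is not periodic, then the spectrum is a Cantor set of Lebesgue measure zero. This is \cite[Section 6]{BP}; the Boshernitzan condition required there holds for all Sturmian subshifts \cite{DL}.
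\item[(R2)] The crossed product $C(\Omega)\rtimes\Z$ is simple \cite[Theorem VIII.3.9]{Da}. Hence each of its elements has the same spectrum in all unital representations.
\end{itemize}

Finally, the \emph{Fricke invariant} of $A,B\in SL_2(\R)$ is
\begin{equation}\label{Fricke}
\begin{split}
\kappa(A,B)&:=\tr(ABA^{-1}B^{-1})-2=-\det(AB-BA)\\
&\phantom{:}=(\tr A)^2+(\tr B)^2+(\tr AB)^2-\tr A\,\tr B\,\tr AB-4 .
\end{split}
\end{equation}
It is symmetric, and it does not change when $A$ is replaced by $AB$ or by $-A$.

\section{Existence results for Problem \eqref{Pb}}

On $\PP_S$ the norm of $H$ is equivalent to that of $L^2(0,S)$. For $f\in\PP_S$ we write $\hat f(k):=S^{-1}\int_0^Sf(t)e^{-2\pi ikt/S}dt$, and we put
\[
\sigma_k:=\frac{\gamma\,(1-e^{2\pi ikT/S})}{1-\gamma e^{2\pi ikT/S}} .
\]
Note that $|\sigma_k|$ lies between two positive constant multiples of $\|kT/S\|_\T$.

\begin{theorem}\label{thL2}
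Let $x\in H$ and $\varphi:=\Pi_SD_Tx$.
\begin{itemize}
\item[(i)] If $T/S$ is rational, Problem \eqref{Pb} has a solution.
\item[(ii)] If $T/S$ is irrational, then $\inf E=e^{r(S+T)}\|D_SD_Tx\|^2$, and the infimum is attained if and only if
\begin{equation}\label{crit}
\sum_{k\ne0}\frac{|\hat\varphi(k)|^2}{\|kT/S\|_\T^2}<+\infty .
\end{equation}
In that case the solutions are given by $\hat f(0)$ arbitrary,
\[
\hat f(k)=\frac{\hat\varphi(k)}{\sigma_k}\ \ (k\neq0),\qquad c=-\frac{1-\gamma}{\gamma T}\hat\varphi(0),\qquad g=\Pi_T(x-f-ct).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{dist},
\[
\min_gE(f,g,c)=\gamma^{-1}\|D_Tx-D_T(f+ct)\|^2 .
\]
So we have to approximate $D_Tx$ by elements of $\mathcal R:=\{D_T(f+ct): f\in\PP_S,\ c\in\C\}$. The operator $D_T$ multiplies $\hat f(k)$ by $\sigma_k$, and it sends the function $t$ to the constant $-\gamma T/(1-\gamma)$. In particular $\mathcal R\subset\PP_S$.

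If $T/S$ is rational, $\sigma_k$ takes finitely many values. Then $\mathcal R$ is defined by the vanishing of the Fourier coefficients at those $k\ne0$ for which $\sigma_k=0$. It is closed, and (i) follows.

If $T/S$ is irrational, $\mathcal R$ consists of the functions in $\PP_S$ whose coefficients satisfy the summability condition \eqref{crit}, and it is dense in $\PP_S$. Hence $\inf E=\gamma^{-1}\|D_Tx-\varphi\|^2$, with equality exactly when $D_T(f+ct)=\varphi$ and $g=\Pi_T(x-f-ct)$. It remains to apply \eqref{dist}, for the period $S$, to $D_Tx$.
\end{proof}

For Sobolev data, classical small divisor estimates make \eqref{crit} explicit. We define a continuous linear form on $W^{1,2}$ by
\[
\ell(x):=(D_SD_Tx)(0).
\]
Recall that $T/S$ is \emph{badly approximable} when $\inf_{k\ge1}k\|kT/S\|_\T>0$.

\begin{theorem}\label{thSob}
Assume that $T/S$ is irrational.
\begin{itemize}
\item[(i)] If $x\in W^{1,2}$ and $\ell(x)\ne0$, Problem \eqref{Pb} has no solution.
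\item[(ii)] Problem \eqref{Pb} has a solution for every $x\in W^{1,2}$ with $\ell(x)=0$ if and only if $T/S$ is badly approximable.
\end{itemize}
\end{theorem}

\begin{proof}
On $[0,S)$ the function $\varphi$ coincides with $G:=\A_SD_Tx\in W^{1,2}$. By \eqref{DF} for the period $S$, we have $G(0)-G(S)=\frac{1-\beta}{\beta}\ell(x)$. An integration by parts gives
\begin{equation}\label{ipp}
2\pi ik\,\hat\varphi(k)=\frac{1-\beta}{\beta}\,\ell(x)+\int_0^SG'(t)e^{-2\pi ikt/S}dt ,
\end{equation}
and the last term is square summable in $k$.

If $\ell(x)\neq0$, then $|k\hat\varphi(k)|$ has a positive limit. Since $\|kT/S\|_\T<1/k$ for infinitely many $k$, \eqref{crit} fails. This proves (i). If $\ell(x)=0$ and $T/S$ is badly approximable, \eqref{crit} follows from \eqref{ipp}.

Suppose that $T/S$ is not badly approximable. Choose $0<k_1<k_2<\cdots$ with $k_j\|k_jT/S\|_\T\le2^{-j}$, and set
\[
\psi(t):=\sum_{j\ge1}2^{-j}k_j^{-1}\cos(2\pi k_jt/S).
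\]
This $C^1$ function belongs to $\PP_S\setminus\mathcal R$. Take $F$ affine on $[0,T]$ with $F(0)-F(T)=\frac{1-\gamma}\gamma\psi(0)$, and extend it by $F(t+T)=F(t)-\frac{1-\gamma}\gamma\psi(t)$. Then $F$ is continuous and piecewise $C^1$, and $F$ and $F'$ are $O(1+t)$. Hence $x:=\A_T^{-1}F\in W^{1,2}$, and $D_Tx=\psi$ by \eqref{DF}. We get $\ell(x)=(D_S\psi)(0)=0$, while $\varphi=\psi$ violates \eqref{crit}.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item One computes $\ell(t^2)=2ST\beta\gamma/((1-\beta)(1-\gamma))$. Also, $e^{-t}$ is an eigenfunction of $D_S$ and of $D_T$ with nonzero eigenvalues. For these two data there is no solution, whatever the irrational ratio.
\item If $x,x'\in W^{1,2}$ and $\ell(x)=0$, a second integration by parts gives $\hat\varphi(k)=O(k^{-2})$. A solution then exists whenever $\inf_{k\ge1}k^{5/4}\|kT/S\|_\T>0$, hence for almost every ratio.
\end{itemize}

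\section{Sturmian operators on the Lebesgue space of the circle}

In this section $\alpha\in(0,1)$ is irrational and $\zeta\in\C$ has modulus one. Given two objects $A_0,A_1$, numbers or matrices, we write $A(s):=A_{\omega(s)}$.

\subsection{Measurable Bloch waves}

\begin{theorem}\label{thBloch}
Let $A_0,A_1\in SL_2(\R)$. Assume that a measurable function $v:\T\to\C^2$, not a.e. zero, satisfies
\begin{equation}\label{Bloch}
v(s+\alpha)=\zeta A(s)v(s)\quad\mbox{for a.e. }s.
\end{equation}
Then $\kappa(A_0,A_1)=0$.
\end{theorem}

The use of repetitions and of the Cayley--Hamilton theorem below goes back to \cite{Go,Su}, and the trace recursion is that of \cite{Su,BIST}. The alternative on $\det(v,\bar v)$ is a familiar step in duality arguments, see \cite{AJM}. Here the repetitions are used to force the traces to converge to $2$.

\begin{proof}
Write $\kappa:=\kappa(A_0,A_1)$. By ergodicity, $v\neq0$ a.e. We shall use the fact that a measurable function on $\T$ is the limit in measure of its small translates.

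\medskip
{\bf The case $\zeta=1$.} Let $M_n$ be the product of the matrices $A_i$ along $w_n$, the first letter giving the rightmost factor. Then
\[
M_{n+1}=M_{n-1}M_n^{a_{n+1}},\qquad \kappa(M_{n-1},M_n)=\kappa .
\]
Call $n\ge1$ \emph{good} if $q_n\delta_n<1/2$. By \eqref{cf},
\[
q_n\delta_n+q_{n+1}\delta_{n+1}<q_{n+1}\delta_n+q_n\delta_{n+1}=1,\qquad q_n\delta_n<1/a_{n+1}.
\]
So one of any two consecutive indices is good, and $a_{n+1}=1$ if $n$ is not good. In this part of the proof, all limits are taken along good indices.

Put $j_n:=\max(1,\lfloor a_{n+1}/4\rfloor)$. We first show that
\begin{equation}\label{tr2}
\max_{1\le j\le j_n}|\tr (M_n^j)-2|\longrightarrow0 .
\end{equation}
For $n$ good and $1\le j\le j_n$ we have $(2j-1)q_n\delta_n<1/2$. Let $G_{n,j}$ be the set of $s\in\T$ such that
\[
\lfloor s+(k+q_n)\alpha\rfloor=\lfloor s+k\alpha\rfloor+p_n\quad\mbox{for }0\le k\le(2j-1)q_n .
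\]
Each of these conditions fails on a set of measure $\delta_n$, so $G_{n,j}$ has measure at least $1/2-\delta_n$. For $s\in G_{n,j}$, the letters of index $0,\dots,2jq_n-1$ of the itinerary form a word $w^{2j}$, where $w$ has $q_n$ letters and $p_n$ ones. By Lemma \ref{lemWord}, the product along $w$ is conjugate to $M_n$. The Cayley--Hamilton theorem then gives
\[
v(s+2jq_n\alpha)+v(s)=\tr(M_n^j)\,v(s+jq_n\alpha)\quad\mbox{for a.e. }s\in G_{n,j}.
\]
Now $\|jq_n\alpha\|_\T\le j\delta_n<1/(2q_n)$. Let $\ve\in(0,1)$. For $n$ large and every $j\le j_n$, we can therefore find a point $s$ at which this equality holds, $v(s)\ne0$, and both translates lie within $\ve|v(s)|$ of $v(s)$. Thus $|\tr (M_n^j)-2|\le3\ve/(1-\ve)$, and \eqref{tr2} is proved.

In particular we can write $\tr M_n=2\cos\theta_n$ with $\theta_n\in\C$ and $\theta_n\to0$. Then $\tr(M_n^j)=2\cos j\theta_n$. Suppose that $j_n|\theta_n|\ge\ve$ along a subsequence, for some $\ve\in(0,1)$. Taking the least $j$ with $j|\theta_n|\ge\ve$ and passing to the limit in \eqref{tr2}, we would get a solution of $\cos\theta=1$ with $|\theta|=\ve$. This is impossible. Since $a_{n+1}\le7j_n$, we conclude that
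\begin{equation}\label{small}
a_{n+1}\theta_n\longrightarrow0 .
\end{equation}

For $n$ good and large, set $t_j:=\tr(M_{n-1}M_n^j)$, $j\in\Z$. We choose two indices $i\le0$ and $k\ge1$ as follows.
\begin{itemize}
\item If $n-1$ is good, take $i=0$, so that $t_i=\tr M_{n-1}$. Otherwise $n-2$ is good and $M_n=M_{n-2}M_{n-1}$. Take $i=-1$, so that $t_i=\tr M_{n-2}$.
\item If $n+1$ is good, take $k=a_{n+1}$, so that $t_k=\tr M_{n+1}$. Otherwise $n+2$ is good and $M_{n+2}=M_nM_{n+1}$. Take $k=a_{n+1}+1$, so that $t_k=\tr M_{n+2}$.
\end{itemize}
By \eqref{tr2}, $t_i\to2$ and $t_k\to2$. The recursion $t_{j+1}+t_{j-1}=2t_j\cos\theta_n$ gives
\[
t_j=\frac{\sin((k-j)\theta_n)}{\sin((k-i)\theta_n)}\,t_i+\frac{\sin((j-i)\theta_n)}{\sin((k-i)\theta_n)}\,t_k\qquad(i\le j\le k),
\]
understood as a limit if $\theta_n=0$. By \eqref{small}, the two coefficients are $\frac{k-j}{k-i}+o(1)$ and $\frac{j-i}{k-i}+o(1)$. Hence $t_0\to2$ and $t_1\to2$. The traces of $M_{n-1}$, $M_n$ and $M_{n-1}M_n$ thus all tend to $2$, and \eqref{Fricke} yields $\kappa=0$.

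\medskip
{\bf The general case.} Let $P(s)$ be the matrix with columns $v(s)$ and $\overline{v(s)}$. By \eqref{Bloch}, $\det P$ is invariant under the rotation, hence a.e. constant.

Suppose that $\det P=0$. Then $\bar v=\chi v$ with $|\chi|=1$, and $\chi(s+\alpha)=\bar\zeta^2\chi(s)$. Taking Fourier coefficients, we get $\zeta=\pm e^{i\pi k\alpha}$ for some $k\in\Z$. The function on $\T$ defined for $s\in[0,1)$ by $\tilde v(s):=e^{-i\pi ks}v(s)$ satisfies
\[
\tilde v(s+\alpha)=\pm(-1)^{k\omega(s)}A(s)\tilde v(s).
\]
Changing the signs of $A_0$ and $A_1$ does not affect $\kappa$, so the first case applies.

Suppose that $\det P\ne0$. With $Z:={\rm diag}(\bar\zeta,\zeta)$ we have
\[
A^{(l)}(s):=A(s+(l-1)\alpha)\cdots A(s)=P(s+l\alpha)Z^lP(s)^{-1}.
\]
Therefore
\begin{equation}\label{swap}
A^{(l)}(s+\ve)^{-1}A^{(l)}(s)=P(s+\ve)Z^{-l}\left[P(s+\ve+l\alpha)^{-1}P(s+l\alpha)\right]Z^lP(s)^{-1}.
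\end{equation}
As $Z$ is unitary, this matrix tends to $I$ in measure when $\ve\to0$, uniformly in $l$. Take $l=q_n-1$ and $\ve=1/(2q_n)$. By \eqref{cf}, the arcs $[-k\alpha-\ve,-k\alpha)$, $0\le k\le l$, are disjoint. Let $s$ lie in the arc of index $k$, with $0<k<l$. The letters of index $0,\dots,l-1$ of the itineraries of $s$ and $s+\ve$ then agree, except that $01$ is replaced by $10$ at the places $k-1,k$. So the matrix \eqref{swap} is conjugate to $(A_0A_1)^{-1}A_1A_0$ and has trace $2+\kappa$. This holds on a set whose measure tends to $1/2$. Hence $\kappa=0$.
\end{proof}

\subsection{A signed area}

The multiplicity will be bounded by means of the area enclosed by the primitive of a generalized eigenfunction. On $\C^2$ we use the real bilinear form
\[
y\wedge y':={\rm Re}\,\det(y,\overline{y'}).
\]
It is antisymmetric and nondegenerate, and $|y\wedge y'|\le|y|\,|y'|$. It is preserved by $SL_2(\R)$ and by the scalars of modulus one. An interval $[s,s')\subset[0,1)$ is \emph{admissible} if $s,s'\in\Z+\Z\alpha$. Intervals are translated modulo $1$.

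\begin{lemma}\label{lemArea}
Let $A_0,A_1\in SL_2(\R)$ and $B_i:=\bar\zeta A_i$. Assume that $B_0-I$ and $B_1-I$ are invertible, and put $C_i:=(B_i+I)(B_i-I)^{-1}$. Let $\nu$ be a finitely additive $\C^2$-valued function of admissible intervals such that
\begin{equation}\label{equiv}
\nu(X+\alpha)=B_i\,\nu(X)\quad\mbox{whenever }X\subset X_i ,
\end{equation}
and set $y:=(B_0-I)\nu(X_0)$. The following assertions hold.
\begin{itemize}
\item[(i)] If $y=0$, then $\nu=0$.
\item[(ii)] There are admissible intervals $Y_{n,1},\dots,Y_{n,4}$, depending only on $\alpha$ and $n$, with lengths tending to $0$ as $n\to\infty$, such that for every $n\geq1$
\[
|C_0y\wedge C_1y|\le\sum_{j=1}^4|\nu(Y_{n,j})|^2 .
\]
\item[(iii)] If $C_0y'\wedge C_1y'=0$ for all $y'\in\C^2$, then $A_0A_1=A_1A_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $u_i:=\nu(X_i)$. The intervals $X_1+\alpha=[0,\alpha)$ and $X_0+\alpha=[\alpha,1)$ partition $[0,1)$. Hence $u_0+u_1=B_0u_0+B_1u_1$, that is
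\begin{equation}\label{uy}
B_0u_0=u_0+y,\qquad B_1u_1=u_1-y .
\end{equation}
Consequently $C_0y=2u_0+y$ and $C_1y=y-2u_1$.

(i) If $y=0$ then $u_0=u_1=0$. By \eqref{equiv}, the function $V(s):=\nu([0,s))$ then satisfies $V(s+\alpha)=B(s)V(s)$ on the orbit of $0$ in $\T$. Since $V(0)=0$, it vanishes on the whole orbit, and $\nu=0$.

(ii) A finite subset $F$ of that orbit, containing $0$, cuts $[0,1)$ into consecutive admissible intervals $Y_1,\dots,Y_l$. Put
\[
{\rm Ar}(F):=\sum_{j<k}\nu(Y_j)\wedge\nu(Y_k).
\]
If a new point splits one of the intervals into a left part $Y'$ and a right part $Y''$, this quantity changes by $\nu(Y')\wedge\nu(Y'')$.

Let $F_n:=\{k\alpha:|k|\le n\}\subset\T$, which contains $0$ and $1-\alpha$. The rotation sends the intervals of $F_n$ to those of $F_n+\alpha$. It keeps their order inside $X_0$ and inside $X_1$, and it exchanges these two blocks. Since $B_i$ preserves $\wedge$, the pairs lying in the same block give the same contribution before and after. With \eqref{uy} we obtain
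\[
\begin{split}
{\rm Ar}(F_n)-{\rm Ar}(F_n+\alpha)&=u_0\wedge u_1-(u_1-y)\wedge(u_0+y)\\
&=\tfrac12(2u_0+y)\wedge(2u_1-y)=-\tfrac12\,C_0y\wedge C_1y .
\end{split}
\]
On the other hand, $F_n\cup(F_n+\alpha)$ is obtained from each of $F_n$ and $F_n+\alpha$ by adding one point. So the same difference equals
\[
\nu(Y_{n,1})\wedge\nu(Y_{n,2})-\nu(Y_{n,3})\wedge\nu(Y_{n,4}),
\]
where the $Y_{n,j}$ are the intervals of $F_n\cup(F_n+\alpha)$ adjacent to $-n\alpha$ and to $(n+1)\alpha$. Their lengths tend to $0$ because the orbit is dense. This proves (ii).

(iii) The invariance of $\wedge$ under $B_i$ can be written
\[
(B_i+I)u\wedge(B_i-I)u'+(B_i-I)u\wedge(B_i+I)u'=0,
\]
that is, $C_iy'\wedge y''=-y'\wedge C_iy''$ for all $y',y''$. Polarizing the assumption, we get
\[
0=C_0y'\wedge C_1y''+C_0y''\wedge C_1y'=y'\wedge(C_1C_0-C_0C_1)y''.
\]
So $C_0$ and $C_1$ commute. As $C_i=I+2(B_i-I)^{-1}$, so do $A_0$ and $A_1$.
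\end{proof}

\subsection{Spectral type and multiplicity}

For $i=0,1$, let $d_i\in\R$, $h_i\in\R\setminus\{0\}$ and $m_i>0$. We consider on $L^2(\T,m(s)ds)$ the bounded self-adjoint operator
\begin{equation}\label{J}
(J_\zeta u)(s):=\frac{d(s)u(s)-\bar\zeta h(s)u(s+\alpha)-\zeta h(s-\alpha)u(s-\alpha)}{m(s)} .
\end{equation}
For $z\in\R$, put $b_i:=d_i-zm_i$ and
\[
A_i^z:=\begin{pmatrix}b_i/h_i&-1/h_i\\ h_i&0\end{pmatrix}\in SL_2(\R),\qquad \kappa(z):=\kappa(A_0^z,A_1^z).
\]
We have
\[
h_0h_1(A_0^zA_1^z-A_1^zA_0^z)=\begin{pmatrix}h_0^2-h_1^2&b_1-b_0\\ h_0^2b_1-h_1^2b_0&h_1^2-h_0^2\end{pmatrix},
\]
and therefore
\begin{equation}\label{kappa}
h_0^2h_1^2\,\kappa(z)=(h_0^2-h_1^2)^2+(b_1-b_0)(h_0^2b_1-h_1^2b_0).
\end{equation}

\begin{theorem}\label{thJ}
Assume that $d_0/m_0\ne d_1/m_1$. For every irrational $\alpha\in(0,1)$ and every $\zeta$ of modulus one, the following assertions hold.
\begin{itemize}
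\item[(i)] The spectrum of $J_\zeta$ is a Cantor set of Lebesgue measure zero, independent of $\zeta$.
\item[(ii)] The polynomial $\kappa$ is not zero, and every eigenvalue of $J_\zeta$ is one of its roots.
\item[(iii)] The continuous part of $J_\zeta$ is purely singular and has multiplicity one.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The algebra $C(\Omega)$ acts on $L^2(\T)$ by multiplication, through the itinerary map. Together with the unitary operator $u\mapsto\bar\zeta u(\cdot+\alpha)$, this gives a representation of $C(\Omega)\rtimes\Z$. The operator $m^{1/2}J_\zeta m^{-1/2}$ is the image of an element which does not depend on $\zeta$. In the representation on $\ell^2(\Z)$ attached to an orbit, this element is the Jacobi matrix whose diagonal samples $d/m$ and whose off-diagonal samples $-h/\sqrt{m\,m(\cdot+\alpha)}$. The diagonal is not periodic, by assumption. So (i) follows from (R1) and (R2).

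(ii) At $z=d_0/m_0$ we have $b_0=0\neq b_1$, and \eqref{kappa} is positive. If $J_\zeta u=zu$, then
\[
v(s):=\left(u(s),\ \zeta h(s-\alpha)u(s-\alpha)\right)
\]
satisfies \eqref{Bloch} with $A_i=A_i^z$. If $u\ne0$, Theorem \ref{thBloch} gives $\kappa(z)=0$.

(iii) Singularity follows from (i). Suppose that the continuous part is not of multiplicity one. By the spectral theorem, there are a nonzero finite measure $\rho$ without atoms and a bounded surjective map
\[
\Phi:L^2(\T,m\,ds)\to L^2(\R,\rho;\C^2),\qquad (\Phi J_\zeta u)(z)=z\,(\Phi u)(z).
\]
Let $\mathcal D$ be the linear span of the indicator functions of admissible intervals. It is dense, of countable dimension, and invariant under $J_\zeta$. Fix representatives of the images under $\Phi$ of a basis of $\mathcal D$. For $\rho$-a.e. $z$, we then have a linear map $u\mapsto(\Phi u)(z)$ from $\mathcal D$ to $\C^2$ which satisfies the above relation for all $u\in\mathcal D$.

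This map is onto for $\rho$-a.e. $z$. Otherwise $\det(\Phi u,\Phi u')$ would vanish on a fixed set of positive measure for all $u,u'\in\mathcal D$. By density the same would hold for all $u,u'$, contrary to the surjectivity of $\Phi$.

Since $\rho$ has no atoms, we may also discard the roots of $\kappa$, and the values of $z$ for which some $\bar\zeta A_i^z-I$ is singular. The latter are the solutions of $b_i/h_i=\zeta+\bar\zeta$, and there are at most two of them.

For each remaining $z$ and each $\xi\in\C^2$, define
\[
\Lambda(u):=\sum_{j=1}^2\xi_j\,\Phi(u/m)_j(z),\qquad
\nu_{z,\xi}(X):=\left(\Lambda(1_X),\ \bar\zeta\Lambda(h1_{X-\alpha})\right).
\]
If $X\subset X_i$, the relation $\Lambda(mJ_\zeta1_X)=z\Lambda(m1_X)$ reads
\[
b_i\Lambda(1_X)-\bar\zeta\Lambda(h1_{X-\alpha})=\zeta h_i\Lambda(1_{X+\alpha}).
\]
Moreover, the second coordinate of $\nu_{z,\xi}(X+\alpha)$ is $\bar\zeta h_i\Lambda(1_X)$. Thus $\nu_{z,\xi}$ satisfies \eqref{equiv} with $B_i=\bar\zeta A_i^z$. Let $y_{z,\xi}$ and $C_i^z$ be the corresponding objects of Lemma \ref{lemArea}. If $y_{z,\xi}=0$, part (i) of the lemma gives $\Lambda=0$, hence $\xi=0$. So the linear map $\xi\mapsto y_{z,\xi}$ is a bijection of $\C^2$.

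Since $\Phi$ is bounded, $\int|\nu_{z,\xi}(X)|^2d\rho(z)$ is at most a constant times $|\xi|^2$ times the length of $X$. We integrate the inequality of Lemma \ref{lemArea}(ii) with respect to $\rho$ and let $n\to\infty$. For each $\xi$, this gives
\[
C_0^zy_{z,\xi}\wedge C_1^zy_{z,\xi}=0\quad\mbox{for $\rho$-a.e. }z .
\]
Using a countable dense set of $\xi$ and continuity in $\xi$, we find a $z$ at which this holds for all $\xi$. By Lemma \ref{lemArea}(iii), $A_0^z$ and $A_1^z$ commute. Then $\kappa(z)=0$, a contradiction.
\end{proof}

The Sturmian Hamiltonian is the Schr\"odinger operator on $\ell^2(\Z)$ with potential $\lambda\omega(s+n\alpha)$. Up to the additive constant $\lambda\alpha$, its Aubry dual at the phase $\theta$ is
\[
(\widehat H\psi)_n=2\cos(2\pi(n\alpha+\theta))\,\psi_n+\lambda\sum_{k\ne0}\frac{\sin\pi k\alpha}{\pi k}\,\psi_{n-k}.
\]

\begin{corollary}\label{corDual}
For every real $\lambda\ne0$, every irrational $\alpha\in(0,1)$ and every $\theta\in\R$, the operator $\widehat H$ on $\ell^2(\Z)$ has simple, purely singular continuous spectrum.
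\end{corollary}

\begin{proof}
Take $m=1$, $h=-1$, $d=\lambda\omega$ and $\bar\zeta=e^{2\pi i\theta}$. After a rotation which centers $X_1$ at $0$, the Fourier transform turns $J_\zeta$ into $\widehat H+\lambda\alpha$. By \eqref{kappa}, $\kappa(z)=\lambda^2$ has no root.
\end{proof}

\section{The product of the two projections}

We return to the operator $K$ of \eqref{K}. Let
\[
N:=\lceil T/S\rceil\ge2,\qquad \alpha:=N-T/S\in[0,1),\qquad \eta_i:=\beta^{N-i}\in(0,1)\quad(i=0,1).
\]
Denote by $J$ the operator \eqref{J} with $\zeta=1$ and
\begin{equation}\label{coef}
d_i:=\gamma+\eta_i,\qquad h_i:=\sqrt{\gamma\eta_i},\qquad m_i:=(1-\gamma)(1-\eta_i).
\end{equation}
This definition also makes sense when $\alpha$ is rational.

\begin{lemma}\label{lemRed}
The operator $J$ is nonnegative, and $K$ is unitarily equivalent to $(I+J)^{-1}$.
\end{lemma}

\begin{proof}
The quadratic form of $J$ is
\begin{equation}\label{form}
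\int_0^1(Ju)\bar u\,m\,ds=\int_0^1\left|\sqrt\gamma\,u(s+\alpha)-\sqrt{\eta(s)}\,u(s)\right|^2ds ,
\end{equation}
so $J\geq0$. For $f\in\PP_S$, put $F:=\A_Tf\in\PP_S$ and define $u$ on $\T$ by
\[
u(s):=\beta^{s/2}F(Ss),\qquad s\in[0,1).
\]
Let $C:=S(1-\beta)^{-1}(1-\gamma)^{-2}$. Since $\A_T$ is an automorphism of $\PP_S$, the map $U:f\mapsto\sqrt C\,u$ is an isomorphism from $\PP_S$ onto $L^2(\T,m\,ds)$.

For $s\in[0,1)$, the number of integers $k\ge0$ with $S(s+k)<T$ is $N-\omega(s)$. The sum of $\beta^k$ over these integers is $(1-\eta(s))/(1-\beta)$. By \eqref{dist},
\begin{equation}\label{f1}
\|\Pi_Tf\|^2=\frac{S}{(1-\beta)(1-\gamma)}\int_0^1(1-\eta)|u|^2ds=C\int_0^1|u|^2m\,ds .
\end{equation}
The function $F-\tau_TF$ is $S$-periodic, so Proposition \ref{prDist} also gives
\[
\|f-\Pi_Tf\|^2=C\int_0^1\gamma\beta^{s'}|F(Ss')-F(Ss'+T)|^2ds' .
\]
We make the measure preserving change of variable $s'=s+\alpha-\omega(s)$ on $[0,1)$. As $T=(N-\alpha)S$, we have $F(Ss'+T)=F(Ss)$ and $\gamma\beta^{s'}=\eta(s)\beta^s$. The integrand becomes that of \eqref{form}, and
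\begin{equation}\label{f2}
\|f-\Pi_Tf\|^2=C\int_0^1(Ju)\bar u\,m\,ds .
\end{equation}
Equality \eqref{f1} means that $K=U^*U$. Adding \eqref{f1} and \eqref{f2}, we get $I=U^*(I+J)U$, that is $(I+J)^{-1}=UU^*$. By the polar decomposition of the invertible operator $U$, the operators $U^*U$ and $UU^*$ are unitarily equivalent.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thMain}
Let $r>0$ and $0<S<T$, and let $K=\Pi_S\Pi_T|_{\PP_S}$.
\begin{itemize}
\item[(i)] If $T/S$ is rational with denominator $q$, the spectrum of $K$ consists of at most $q$ eigenvalues, each of infinite multiplicity.
\item[(ii)] If $T/S$ is irrational, the spectrum of $K$ is a Cantor subset of $(0,1]$ of Lebesgue measure zero, and it is simple. The only eigenvalue is $1$, and its eigenfunctions are the constants. On the orthogonal complement of the constants, the spectrum is purely singular continuous.
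\end{itemize}
\end{theorem}

\begin{proof}
(i) The coefficients of $J$ are constant on the intervals $[j/q,(j+1)/q)$, which the rotation permutes. So $J$ is the tensor product of a $q\times q$ matrix with the identity of $L^2(0,1/q)$. We conclude by Lemma \ref{lemRed}.

(ii) The quotient $(\gamma+\eta)/(1-\eta)$ increases strictly with $\eta\in(0,1)$. Hence $d_0/m_0\ne d_1/m_1$, and Theorem \ref{thJ} applies to $J$. Let us compute $\kappa$. With $z':=(1-\gamma)z$, \eqref{coef} gives $b_i=\gamma-z'+(1+z')\eta_i$, so that
\[
b_1-b_0=(1+z')(\eta_1-\eta_0),\qquad h_0^2b_1-h_1^2b_0=-\gamma(\gamma-z')(\eta_1-\eta_0).
\]
The right-hand side of \eqref{kappa} is therefore $\gamma(\eta_1-\eta_0)^2z'(z'+1-\gamma)$. Dividing by $\gamma^2\eta_0\eta_1$, we find
\[
\kappa(z)=\frac{(1-\beta)^2(1-\gamma)^2}{\beta\gamma}\,z(1+z)=16\sinh^2\frac{rS}2\,\sinh^2\frac{rT}2\;z(1+z).
\]
Since $J\ge0$, its only possible eigenvalue is $0$. By Lemma \ref{lemRed}, the only possible eigenvalue of $K$ is $1$. Now $Kf=f$ if and only if $\|\Pi_Tf\|=\|f\|$, that is $f\in\PP_S\cap\PP_T$. As $T/S$ is irrational, this intersection consists of the constants.

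The point part of $K$ is thus one-dimensional. By Theorem \ref{thJ}(iii), its continuous part is singular and has multiplicity one. These two parts have mutually singular spectral measures, so the spectrum of $K$ is simple. Finally, this spectrum is the image of that of $J$ under the diffeomorphism $z\mapsto1/(1+z)$. By Theorem \ref{thJ}(i), it is a Cantor set of measure zero.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item Let $\xi$ be an exponential random variable with rate $r$. Then $\Pi_T$ is the conditional expectation given $\xi\bmod T$, and Theorem \ref{thMain} describes the canonical analysis of the pair $(\xi\bmod S,\ \xi\bmod T)$. For an irrational ratio, there is no pair of nonconstant canonical variables. The maximal correlation equals $1$, because $1$ is not isolated in the spectrum, and it is not attained.
\item In Corollary \ref{corDual}, both conclusions fail for $\lambda=0$ and $\theta=0$, where the eigenvalues $2\cos2\pi n\alpha$, $n\geq1$, are double. In both proofs of Section 4, it is the nonvanishing of the Fricke invariant that excludes this behaviour.
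\end{itemize}

\begin{thebibliography}{99}

\bibitem{AJM} A. Avila, S. Jitomirskaya and C. A. Marx, \emph{Spectral theory of extended Harper's model and a question by Erd\H{o}s and Szekeres}, Invent. Math. 210 (2017), 283--339.

\bibitem{BP} S. Beckus and F. Pogorzelski, \emph{Spectrum of Lebesgue measure zero for Jacobi matrices of quasicrystals}, Math. Phys. Anal. Geom. 16 (2013), 289--308; arXiv:1302.5270.

\bibitem{BIST} J. Bellissard, B. Iochum, E. Scoppola and D. Testard, \emph{Spectral properties of one dimensional quasi-crystals}, Comm. Math. Phys. 125 (1989), 527--543.

\bibitem{BBN} J. Blot, A. Bouadi and B. Nazaret, \emph{Infinite-horizon problems under periodicity constraint}, arXiv preprint, February 2016.

\bibitem{BF} L. Breiman and J. H. Friedman, \emph{Estimating optimal transformations for multiple regression and correlation}, J. Amer. Statist. Assoc. 80 (1985), 580--598.

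\bibitem{BHT} A. Buja, T. Hastie and R. Tibshirani, \emph{Linear smoothers and additive models}, Ann. Statist. 17 (1989), 453--510.

\bibitem{CM} J. B. Cho and D. S. Matteson, \emph{BASTION: a Bayesian framework for trend and seasonality decomposition}, arXiv:2601.18052.

\bibitem{Ch} W. Chojnacki, \emph{A generalized spectral duality theorem}, Comm. Math. Phys. 143 (1992), 527--544.

\bibitem{DKL} D. Damanik, R. Killip and D. Lenz, \emph{Uniform spectral properties of one-dimensional quasicrystals, III. $\alpha$-continuity}, Comm. Math. Phys. 212 (2000), 191--204.

\bibitem{DL} D. Damanik and D. Lenz, \emph{Zero-measure Cantor spectrum for Schr\"odinger operators with low-complexity potentials}, J. Math. Pures Appl. 85 (2006), 671--686.

\bibitem{Da} K. R. Davidson, \emph{$C^*$-Algebras by Example}, Fields Institute Monographs 6, Amer. Math. Soc., Providence, 1996.

\bibitem{Go} A. Ya. Gordon, \emph{On the point spectrum of the one-dimensional Schr\"odinger operator}, Uspekhi Mat. Nauk 31 (1976), 257--258.

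\bibitem{GJLS} A. Y. Gordon, S. Jitomirskaya, Y. Last and B. Simon, \emph{Duality and singular continuous spectrum in the almost Mathieu equation}, Acta Math. 178 (1997), 169--183.

\bibitem{Ji} S. Jitomirskaya, \emph{On point spectrum of critical almost Mathieu operators}, Adv. Math. 392 (2021), 107997.

\bibitem{Lo} M. Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, Cambridge, 2002.

\bibitem{MLN} E. Mammen, O. Linton and J. Nielsen, \emph{The existence and asymptotic properties of a backfitting projection algorithm under weak conditions}, Ann. Statist. 27 (1999), 1443--1490.

\bibitem{Su} A. S\"ut\H{o}, \emph{The spectrum of a quasiperiodic Schr\"odinger operator}, Comm. Math. Phys. 111 (1987), 409--415.

\end{thebibliography}

\end{document}
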